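# Optimal Label Complexity of Online Least Squares with Predictably Augmented Normal Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

In online active regression, the rows of a least-squares problem arrive one at a time, and each label must be bought immediately or lost. The best known algorithm finds a $(1+\varepsilon)$-approximate solution with $\varepsilon^{-1}d\,\mathrm{polylog}(d/\varepsilon)\log(n\kappa)$ labels, where $\kappa$ bounds the growth of the Gram matrix. It has been unknown which of these logarithms are needed. We propose augmented recursive least squares (ARLS), which fills in each label with its own prediction and corrects that prediction by a randomized audit. Our main result is that the excess loss of ARLS, minus a small multiple of the optimal loss, is a supermartingale, even against an adversary who sees all past coin flips. With $m_0=\varepsilon^{-1}d\log\kappa$, it follows that $(1+\varepsilon)m_0$ labels suffice for a guarantee in expectation. We prove that every algorithm needs $(1-7\varepsilon^{1/3})m_0$. On each individual design, ARLS is exactly optimal among unbiased algorithms, and optimal among all algorithms up to a factor $O(\log d)$ and $O(d)$ additional labels. For failure probability $\delta$ on oblivious streams, the label complexity is $\Theta(m_0\log(1/\delta))$ at a single time and $\Theta(m_0\log(m_0/\delta))$ at all times simultaneously.

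## 1 Introduction

Features are often cheap while labels require an experiment or an expert. Active regression asks how few labels suffice to fit a linear model almost as well as one could with all of them, with no assumption on how the labels arise. When the whole design is available in advance, the answer for least squares in dimension $d$ is $\Theta(d/\varepsilon)$ (Chen and Price, 2019).

Streaming data create two difficulties. First, the importance of a row depends on rows that have not yet arrived. Second, later rows and the stopping time may react to the learner's earlier choices. Existing methods address the first difficulty by making the labeled rows a spectral approximation of the design. This costs logarithmic factors, and its analysis assumes that the stream is fixed in advance.

In this article, we determine the label complexity of online least squares. The Gram matrix involves no labels, so we keep it exactly. Only the right-hand side of the normal equations is estimated, using a control variate learned from the past.

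### 1.1 Related Works

Our starting point is the method of Gao, Hu, Liu and Zhou (2026) for inference on a mean under adaptive human auditing. It combines inverse-probability-weighted labels with control variates, following Robins, Rotnitzky and Zhao (1994) and Zrnic and Candès (2024). Its key idea is to learn the efficient projection predictably: validity then follows from a martingale property, and efficiency requires no convergence rate for the learned coefficients. That work assumes i.i.d. bounded labels and a floor on the audit probabilities, and its efficiency statements are asymptotic. We use the same idea to obtain a finite-sample inequality without these assumptions.

The closest work on our problem is Chen, Li and Sun (2022), who study online active $\ell_p$ regression for $p\in[1,2]$. For $p=2$, they succeed with constant probability using
$$O\big(\varepsilon^{-1}d\,\mathrm{polylog}(d/\varepsilon)\,\log(n\|A\|_2/\sigma)\big)$$
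labels. Here $A$ is the $n\times d$ design and $\sigma$ is the smallest singular value of its first $d$ rows. We know of no earlier lower bound beyond the offline one. Their method builds on the offline algorithm of Musco et al. (2022) and on online leverage scores (Cohen, Musco and Pachocki, 2016). The latter paper proves a lower bound for online spectral approximation using geometrically growing rows, a device we also use. That bound does not apply to regression, which needs no spectral approximation.

Offline, unbiased estimates are available with $O(d\log d+d/\varepsilon)$ labels (Dereziński, Warmuth and Hsu, 2018). Preconditioned stochastic updates with leverage sampling, which resemble ours for a fixed design, appear in Gruhlke, Nouy and Trunschke (2024) and Epperly, Goldshlager and Webber (2024). Streaming regression against adaptive adversaries is studied by Braverman et al. (2021) and Jiang, Peng and Weinstein (2023), whose algorithms read every label.

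A separate literature concerns sequential prediction with few labels. It includes label-efficient forecasting with experts (Cesa-Bianchi, Lugosi and Stoltz, 2005; Castro, Hellström and van Erven, 2023) and selective sampling under a correctly specified model (Cesa-Bianchi, Gentile and Orabona, 2009; Sekhari et al., 2023). The deterministic least-squares recursions we use are classical (Azoury and Warmuth, 2001; Vovk, 2001).

### 1.2 Contributions

Our main result, Theorem 4.1, shows that errors in the learned control variate pay for themselves. An inaccurate predictor increases the variance of the next audit. However, the same inaccuracy produces a larger negative drift in the excess loss when the Gram matrix is updated. No matrix concentration inequality is needed.

The table lists the resulting label counts and our lower bounds. Here $m_0=\varepsilon^{-1}d\log\kappa$, and $\ell_t$ is the online leverage of row $t$. All lower bounds hold for streams fixed in advance.

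| Guarantee | Sufficient | Necessary |
|---|---|---|
| In expectation | $m_0$; adaptive streams: $(1+\varepsilon)m_0$ | $(1-7\varepsilon^{1/3})m_0$ |
| In expectation and unbiased, on any given design | $\sum_t \ell_t/(\ell_t+\varepsilon)$ | $\sum_t \ell_t/(\ell_t+\varepsilon)$ |
| At one time, with probability $1-\delta$ | $O(m_0\log\frac1\delta)$ | $\Omega(m_0\log\frac1\delta)$ |
| At all times, with probability $1-\delta$ | $O(m_0\log\frac{m_0}\delta)$; adaptive streams: $O(m_0\log\frac n\delta)$ | $\Omega(m_0\log\frac{m_0}\delta)$ |

Thus the factor $\mathrm{polylog}(d/\varepsilon)$ and the dependence on $n$ can be removed from the previous bound, while $\log\kappa$ cannot. Theorem 4.3 also compares ARLS, on every design, with the best biased algorithm that knows the design in advance.

### 1.3 Organization

Section 2 defines the model, and Section 3 constructs the algorithm. Section 4 states the upper and lower bounds. Section 5 discusses what remains open, and the appendix contains the proofs.

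## 2 Problem Formulation

Fix a positive definite $d\times d$ matrix $V_0$ and an accuracy $\varepsilon\in(0,1)$. At time $t=1,\dots,n$, the learner sees $x_t\in\mathbb R^d$ and chooses $R_t\in\{0,1\}$. It observes the label $y_t\in\mathbb R$ only if $R_t=1$, which we call an audit. It then outputs $\widehat w_t$. Define
$$L_t(w)=w^\top V_0w+\sum_{s\le t}(y_s-x_s^\top w)^2,\qquad V_t=V_0+\sum_{s\le t}x_sx_s^\top. \tag{1}$$
The minimizer is $w_t^*=V_t^{-1}\sum_{s\le t}x_sy_s$, and the minimum is $L_t^*$. Writing $\|v\|_V^2=v^\top Vv$, the excess loss is
$$\Delta_t=L_t(\widehat w_t)-L_t^*=\|\widehat w_t-w_t^*\|_{V_t}^2 .$$

The choice $V_0=\lambda I$ gives ridge regression. For ordinary least squares, we follow Chen, Li and Sun (2022) and first buy the labels of $d$ initial rows that form an invertible matrix $X_0$. Subtracting their interpolant from all labels gives (1) with $V_0=X_0^\top X_0$.

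The online leverage and the information gain are
$$\ell_t=x_t^\top V_{t-1}^{-1}x_t,\qquad \Gamma_t=\log\det(V_0^{-1}V_t)=\sum_{s\le t}\log(1+\ell_s).$$
A stream has *growth at most $\kappa$* if $V_n\preceq\kappa V_0$, in which case $\Gamma_n\le d\log\kappa$. For ordinary least squares, one may take $\kappa=\|A\|_2^2/\sigma^2$. We assume $\kappa\ge e$ and set $m_0=\varepsilon^{-1}d\log\kappa$.

We consider three guarantees:

- **(E)** $\mathbb E\Delta_t\le\varepsilon\,\mathbb EL_t^*$ for every $t\le n$.
- **(P)** $\mathbb P(\Delta_t>\varepsilon L_t^*)\le\delta$ for every $t\le n$.
- **(U)** $\mathbb P(\Delta_t>\varepsilon L_t^*\text{ for some }t\le n)\le\delta$.

The cost of an algorithm is its expected number of audits. A stream is *oblivious* if it is fixed in advance, and *adaptive* if $(x_t,y_t)$ may depend on the entire past.

On the class of oblivious streams with growth at most $\kappa$, requiring (E) or (P) only at $t=n$ does not make the problem easier. An algorithm with that weaker property yields an output at time $t$ by running a copy of itself on $n-t$ further zero rows with zero labels.

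## 3 Methodology

The method has three parts: estimating equations for $w_t^*$, an audit rule, and an aggregation step for small failure probabilities.

### 3.1 Augmented Normal Equations

Let $\widehat w_0=0$ and $\widehat y_t=x_t^\top\widehat w_{t-1}$. Audit row $t$ with a probability $\pi_t$ that is positive whenever $x_t\ne0$, and form the pseudo-label
$$\widetilde y_t=\widehat y_t+\frac{R_t}{\pi_t}(y_t-\widehat y_t),$$
with $0/0=0$. We solve the normal equations with these pseudo-labels:
$$\widehat w_t=V_t^{-1}\sum_{s\le t}x_s\widetilde y_s=\widehat w_{t-1}+\frac{R_t}{\pi_t}V_t^{-1}x_t(y_t-\widehat y_t). \tag{2}$$
The estimator therefore serves as its own predictable control variate.

**Proposition 3.1.** *Under Condition 4.1(a) below, the increments of $z_t=V_t(\widehat w_t-w_t^*)$ have conditional mean zero, and $\Delta_t=z_t^\top V_t^{-1}z_t$. On an oblivious stream, $\mathbb E\widehat w_t=w_t^*$ for every $t$.*

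### 3.2 Leverage-Guided Auditing

Let $r_t=y_t-x_t^\top w_{t-1}^*$ and $e_t=y_t-\widehat y_t$. As Lemma A.1 shows, row $t$ raises the optimal loss by $r_t^2/(1+\ell_t)$. The randomness of its audit adds
$$\frac{\ell_t(1-\pi_t)}{\pi_t}\cdot\frac{e_t^2}{1+\ell_t}$$
to the expected excess loss. To keep the two quantities in proportion, we set the first factor equal to a constant $\theta\in(0,1)$. This gives
$$\pi_t=\frac{\ell_t}{\ell_t+\theta}. \tag{3}$$
For a running mean, where $x_t=1$ and $V_0=1$, the rule is $\pi_t=1/(1+\theta t)$.

> **Algorithm 1: ARLS with parameter $\theta$**
>
> Set $\widehat w_0=0$. For $t=1,2,\dots$:
>
> 1. Observe $x_t$, compute $\ell_t$, and update $V_t^{-1}$.
> 2. Draw $R_t\sim\mathrm{Bernoulli}(\pi_t)$ with $\pi_t$ from (3). Request $y_t$ if $R_t=1$.
> 3. Output $\widehat w_t$ from (2).

The algorithm uses $O(d^2)$ memory and $O(d^2)$ operations per row. It needs neither $n$ nor $\kappa$.

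### 3.3 Aggregation of Independent Audits

For an integer $j\ge1$, run $2j-1$ copies of ARLS with independent coins. At time $t$, compute for each copy the radius of the smallest $V_t$-ball that is centered at its estimate and contains at least $j$ of the estimates. Output the estimate with the smallest radius. This is the metric median of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). It needs no extra labels, because $V_t$ is known.

## 4 Theoretical Justification

We begin with the supermartingale inequality, then show that the audit rule is optimal, and finally treat small failure probabilities.

### 4.1 Anytime Control of the Excess Loss

**Condition 4.1.**

(a) Let $\mathcal F_t$ contain the whole interaction through time $t$, including the unrequested labels and the learner's coins. Let $\mathcal P_t=\sigma(\mathcal F_{t-1},x_t,y_t)$. The coins used at time $t$ are independent of $\mathcal P_t$.

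(b) In addition, the stream $(x_t,y_t)_{t\le n}$ is deterministic.

Part (a) describes adaptive streams, and part (b) restricts to oblivious ones.

**Theorem 4.1.** *Under Condition 4.1(a), ARLS satisfies*
$$\mathbb E[\Delta_t\mid\mathcal P_t]\le\Delta_{t-1}+\frac{\theta}{1-\theta}\,(L_t^*-L_{t-1}^*). \tag{4}$$
*Consequently, for every stopping time $\tau\le n$,*
$$\mathbb E\Delta_\tau\le\frac{\theta}{1-\theta}\,\mathbb EL_\tau^*,\qquad \mathbb E\sum_{t\le\tau}R_t\le\frac{\mathbb E\Gamma_\tau}{\theta}.$$
*Under Condition 4.1(b), the stronger bound $\mathbb E\Delta_t\le\theta L_t^*$ holds for every $t$.*

Taking $\theta=\varepsilon$ gives (E) on oblivious streams with $m_0$ labels. Taking $\theta=\varepsilon/(1+\varepsilon)$ gives (E) on adaptive streams with $(1+\varepsilon)m_0$ labels. The dimension enters only through $\Gamma_t$, so the proof also covers kernel ridge regression with $\Gamma_t=\log\det(I+K_t/\lambda)$, where $K_t$ is the kernel matrix.

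The same labels also solve every convex-constrained or penalized version of the problem.

**Corollary 4.1.** *Let $g:\mathbb R^d\to[0,\infty]$ be proper, closed and convex, and let $\widehat w_t^{\,g}$ minimize $\|w-\widehat w_t\|_{V_t}^2+g(w)$. On every sample path and for all such $g$,*
$$(L_t+g)(\widehat w_t^{\,g})-\min_w(L_t+g)(w)\le\Delta_t .$$

The predictions made along the way are accurate as well.

**Corollary 4.2.** *Consider an oblivious stream with $|y_t|\le B$, and let $\bar y_t$ be $\widehat y_t$ clipped to $[-B,B]$. Using at most $\Gamma_n/\theta$ labels in expectation, ARLS achieves*
$$\mathbb E\sum_{t\le n}(y_t-\bar y_t)^2\le\frac{L_n^*}{1-\theta}+4B^2\Gamma_n .$$

With a budget of $m>\Gamma_n$ labels, the regret is thus at most $4B^2\Gamma_n+L_n^*\Gamma_n/(m-\Gamma_n)$. The first term has the order of the classical bound with all labels.

### 4.2 Optimality of the Audit Rule

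The leading constant in Theorem 4.1 cannot be improved, even by biased algorithms whose audits depend on past labels.

**Theorem 4.2.** *There is a universal constant $C$ such that the following holds for $n\ge Cm_0\varepsilon^{-1/3}$. Any algorithm satisfying (E) on all oblivious streams of growth at most $\kappa$ has cost at least $(1-7\varepsilon^{1/3})m_0$ on one of them.*

We next fix a design $x=(x_1,\dots,x_n)$ and reveal it to the algorithm in advance. Among algorithms satisfying (E) for every label vector, let $Q_\varepsilon(x)$ be the infimum of the worst-case cost over label vectors. Define $Q_\varepsilon^{\mathrm u}(x)$ in the same way, with the added requirement that $\mathbb E\widehat w_t=w_t^*$ for every $t$ and every label vector. The cost of ARLS with $\theta=\varepsilon$ is
$$m_\varepsilon(x)=\sum_{t\le n}\frac{\ell_t}{\ell_t+\varepsilon}.$$

**Theorem 4.3.** *For every design $x$:*

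*(a) $Q_\varepsilon^{\mathrm u}(x)=m_\varepsilon(x)$.*

*(b) If $\varepsilon\le1/8$, then $Q_\varepsilon(x)\le m_\varepsilon(x)\le64\lceil\log_2(2d)\rceil\,Q_\varepsilon(x)+128d$.*

**Remark 4.1.** Part (a) holds row by row. On the zero label vector, every algorithm admitted in the definition of $Q_\varepsilon^{\mathrm u}(x)$ audits row $t$ with probability at least $\ell_t/(\ell_t+\varepsilon)$. For unbiased estimation, neither knowing future rows nor reacting to past labels lowers the worst-case cost.

### 4.3 High-Probability and Time-Uniform Guarantees

**Theorem 4.4.** *Let $\delta\le1/2$. On streams of growth at most $\kappa$, the aggregation of Section 3.3 yields algorithms with the following guarantees.*

*(a) On oblivious streams, (P) holds at cost $O(m_0\log(1/\delta))$.*

*(b) On oblivious streams, (U) holds at cost $O(m_0\log(m_0/\delta))$.*

*(c) On adaptive streams, (U) holds at cost $O(m_0\log(n/\delta))$.*

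In part (c), the copies are dependent, because the adversary reacts to all of them. We control them through a mixture of elementary symmetric polynomials. These polynomials are also used to merge e-values (Vovk and Wang, 2021).

**Theorem 4.5.** *There are universal constants $c,C>0$ such that the following holds for $\varepsilon\le1/12$, $\delta\le1/9$ and $n\ge Cm_0\log(m_0/\delta)$. On oblivious streams of growth at most $\kappa$, guarantee (P) requires worst-case cost at least $c\,m_0\log(1/\delta)$. Guarantee (U) requires at least $c\,m_0\log(m_0/\delta)$.*

Parts (a) and (b) of Theorem 4.4 are therefore optimal. Part (c) is optimal whenever $n$ is polynomial in $m_0/\delta$.

## 5 Conclusion

We have determined the label complexity of online least squares. The result has a sharp leading constant in expectation, matching orders at every confidence level on oblivious streams, and an exact formula on every design for unbiased estimation. The upper bounds all follow from one inequality for a predictably learned control variate.

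Several questions remain. We do not know whether the factor $\log d$ in Theorem 4.3(b) is necessary, or whether $\log n$ in Theorem 4.4(c) can be replaced by $\log m_0$. ARLS does not match the input-sparsity running time of Chen, Li and Sun (2022). Finally, our argument uses the linearity of the normal equations in the labels, so it does not cover $\ell_p$ losses with $p\ne2$.

## References

- K. Azoury and M. Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*.
- V. Braverman, A. Hassidim, Y. Matias, M. Schain, S. Silwal and S. Zhou (2021). Adversarial robustness of streaming algorithms through importance sampling. *NeurIPS*.
- R. Castro, F. Hellström and T. van Erven (2023). Adaptive selective sampling for online prediction with experts. arXiv:2302.08397.
- N. Cesa-Bianchi, C. Gentile and F. Orabona (2009). Robust bounds for classification via selective sampling. *ICML*.
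- N. Cesa-Bianchi, G. Lugosi and G. Stoltz (2005). Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*.
- C. Chen, Y. Li and Y. Sun (2022). Online active regression. *ICML*. Extended version: arXiv:2207.05945.
- X. Chen and E. Price (2019). Active regression via linear-sample sparsification. *COLT*.
- M. Cohen, C. Musco and J. Pachocki (2016). Online row sampling. *APPROX/RANDOM*.
- M. Dereziński, M. Warmuth and D. Hsu (2018). Leveraged volume sampling for linear regression. *NeurIPS*.
- E. Epperly, G. Goldshlager and R. Webber (2024). Randomized Kaczmarz with tail averaging. Preprint.
- H. Gao, J. Hu, P. Liu and W. Zhou (2026). Anytime-valid empirical likelihood inference from LLM annotations with adaptive human auditing. arXiv:2611.15197.
- R. Gruhlke, A. Nouy and P. Trunschke (2024). Optimal sampling for stochastic and natural gradient descent. Preprint.
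- D. Hsu and S. Sabato (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*.
- S. Jiang, B. Peng and O. Weinstein (2023). The complexity of dynamic least-squares regression. *FOCS*.
- C. Musco, C. Musco, D. Woodruff and T. Yasuda (2022). Active linear regression for $\ell_p$ norms and beyond. *FOCS*.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- J. Robins, A. Rotnitzky and L. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
- A. Sekhari, K. Sridharan, W. Sun and R. Wu (2023). Selective sampling and imitation learning via online regression. arXiv:2307.04998.
- V. Vovk (2001). Competitive on-line statistics. *International Statistical Review*.
- V. Vovk and R. Wang (2021). E-values: calibration, combination and applications. *Annals of Statistics*.
- T. Zrnic and E. Candès (2024). Active statistical inference. *ICML*.

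## Appendix A: Proofs

### A.1 Proof of Proposition 3.1

Let $\xi_t=\widetilde y_t-y_t=(R_t/\pi_t-1)e_t$. Subtracting the two systems of normal equations gives $z_t=\sum_{s\le t}x_s\xi_s$. The quantities $x_t$, $e_t$ and $\pi_t$ are $\mathcal P_t$-measurable, and $\mathbb E[R_t\mid\mathcal P_t]=\pi_t$. Hence $\mathbb E[x_t\xi_t\mid\mathcal P_t]=0$, which is also trivially true when $x_t=0$.

The formula for $\Delta_t$ follows from $\widehat w_t-w_t^*=V_t^{-1}z_t$. On an oblivious stream, $V_t$ and $w_t^*$ are deterministic, so $\mathbb Ez_t=0$ gives unbiasedness. ∎

### A.2 Proof of Theorem 4.1

Let $u_t=x_t^\top(\widehat w_{t-1}-w_{t-1}^*)=x_t^\top V_{t-1}^{-1}z_{t-1}$, so that $e_t=r_t-u_t$.

**Lemma A.1.** *Under Condition 4.1(a),*
$$L_t^*-L_{t-1}^*=\frac{r_t^2}{1+\ell_t},\qquad \mathbb E[\Delta_t\mid\mathcal P_t]\le\Delta_{t-1}+\frac{\theta(r_t-u_t)^2-u_t^2}{1+\ell_t}. \tag{5}$$

*Proof.* If $x_t=0$, then $\ell_t=u_t=0$ and $\Delta_t=\Delta_{t-1}$, and both claims hold. Suppose that $x_t\ne0$. With $v=w-w_{t-1}^*$,
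$$L_t(w)=L_{t-1}^*+\|v\|_{V_{t-1}}^2+(r_t-x_t^\top v)^2 .$$
Subject to $x_t^\top v=s$, the minimum of $\|v\|_{V_{t-1}}^2$ is $s^2/\ell_t$. Minimizing $s^2/\ell_t+(r_t-s)^2$ over $s$ gives the first claim.

The Sherman–Morrison formula gives
$$z_{t-1}^\top V_t^{-1}z_{t-1}=\Delta_{t-1}-\frac{u_t^2}{1+\ell_t},\qquad x_t^\top V_t^{-1}x_t=\frac{\ell_t}{1+\ell_t}.$$
By (3), $\mathbb E[\xi_t^2\mid\mathcal P_t]=e_t^2(1-\pi_t)/\pi_t=\theta e_t^2/\ell_t$. Expand $\Delta_t=\|z_{t-1}+x_t\xi_t\|^2_{V_t^{-1}}$. The cross term has conditional mean zero, and the other two terms give the second claim. ∎

*Proof of Theorem 4.1.* For all real $r$ and $u$,
$$\frac{\theta r^2}{1-\theta}-\{\theta(r-u)^2-u^2\}=\frac{\{\theta r+(1-\theta)u\}^2}{1-\theta}\ge0 .$$
Together with (5), this proves (4).

Since $\{\tau\ge t\}\in\mathcal F_{t-1}$, inequality (4) gives
$$\mathbb E\Delta_{\tau\wedge t}\le\mathbb E\Delta_{\tau\wedge(t-1)}+\frac{\theta}{1-\theta}\,\mathbb E\big[L^*_{\tau\wedge t}-L^*_{\tau\wedge(t-1)}\big].$$
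All terms are nonnegative and $\Delta_0=L_0^*=0$, so induction proves the bound on $\mathbb E\Delta_\tau$.

Because $\theta\le1$,
$$\theta\pi_t\le\frac{\ell_t}{1+\ell_t}\le\log(1+\ell_t). \tag{6}$$
Therefore $\mathbb E\sum_{t\le\tau}R_t=\mathbb E\sum_{t\le\tau}\pi_t\le\mathbb E\Gamma_\tau/\theta$.

On an oblivious stream, $r_t$ and $\ell_t$ are deterministic, and $\mathbb Eu_t=0$ by Proposition 3.1. Summing (5) gives
$$\mathbb E\Delta_t\le\theta L_t^*-(1-\theta)\sum_{s\le t}\frac{\mathbb Eu_s^2}{1+\ell_s}, \tag{7}$$
which proves the last claim. ∎

### A.3 Proofs of Corollaries 4.1 and 4.2

For Corollary 4.1, use the norm and inner product induced by $V_t$, and write $w=\widehat w_t^{\,g}$. By strong convexity, every $v$ with $g(v)<\infty$ satisfies
$$\|v-\widehat w_t\|^2+g(v)\ge\|w-\widehat w_t\|^2+g(w)+\|v-w\|^2 .$$
Since $L_t(\cdot)=L_t^*+\|\cdot-w_t^*\|^2$, this rearranges to
$$(L_t+g)(w)-(L_t+g)(v)\le2\langle w-v,\widehat w_t-w_t^*\rangle-\|w-v\|^2\le\Delta_t .$$

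For Corollary 4.2, let $S=\sum_{t\le n}\mathbb Eu_t^2/(1+\ell_t)$. As $\Delta_n\ge0$, inequality (7) gives $S\le\theta L_n^*/(1-\theta)$. Using $\mathbb Eu_t=0$,
$$\mathbb E\sum_{t\le n}\frac{e_t^2}{1+\ell_t}=L_n^*+S\le\frac{L_n^*}{1-\theta}.$$
Finally,
$$(y_t-\bar y_t)^2\le\min(e_t^2,4B^2)\le\frac{e_t^2+4B^2\ell_t}{1+\ell_t}.$$
Summing and applying (6) completes the proof. ∎

### A.4 Proof of Theorem 4.2

A *window* is a time interval $W=\{t'+1,\dots,t\}$. Let $X_W$ have rows $x_s^\top$ for $s\in W$, and set $H_W=X_WV_t^{-1}X_W^\top$. Changing the labels on $W$ by a vector $v$ moves $w_t^*$ by squared $V_t$-distance $v^\top H_Wv$.

Let $e^{\lambda_1(W)},\dots,e^{\lambda_d(W)}\ge1$ be the eigenvalues of $V_{t'}^{-1}V_t$. Then $\sum_i\lambda_i(W)=\Gamma_t-\Gamma_{t'}$. Since $V_t^{-1}X_W^\top X_W=I-V_t^{-1}V_{t'}$, the nonzero eigenvalues of $H_W$ are the nonzero numbers among $1-e^{-\lambda_i(W)}$.

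For a Gaussian vector with covariance $\Sigma$, let $\Sigma^Q$ denote its conditional covariance given the coordinates in $Q$.

**Lemma A.2.** *Fix a design, disjoint windows $W_1,W_2,\dots$ in increasing order, nonzero covariance matrices $\Sigma_j$ indexed by $W_j$, and $\eta>0$. There is a distribution of label vectors under which every algorithm satisfying (E) on this design obeys*
$$\mathbb E\,\mathrm{tr}\big(H_{W_j}\Sigma_j^{Q_j}\big)\le(1+\eta)\,\varepsilon\,\mathrm{tr}\,\Sigma_j\quad\text{for all }j,$$
*where $Q_j$ is the set of audited rows in $W_j$.*

*Proof.* Draw the labels on $W_j$ from $N(0,s_j^2\Sigma_j)$, independently across $j$, and set all other labels to zero. Choose the scales $s_j>0$ successively so that $\sum_{i<j}s_i^2\,\mathrm{tr}\,\Sigma_i\le\eta s_j^2\,\mathrm{tr}\,\Sigma_j$. At the last time $t$ of $W_j$,
$$\mathbb EL_t^*\le\mathbb EL_t(0)\le(1+\eta)s_j^2\,\mathrm{tr}\,\Sigma_j .$$

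Let $\mathcal G_j$ contain the algorithm's random seed, all labels before $W_j$, the set $Q_j$, and the labels on $Q_j$. For a fixed set $q$, the event $\{Q_j=q\}$ is determined by the seed, the earlier labels and the labels on $q$. Hence, given $\mathcal G_j$, the labels on $W_j$ have covariance $s_j^2\Sigma_j^{Q_j}$.

Since $\widehat w_t$ is $\mathcal G_j$-measurable, its conditional squared error is at least the conditional variance of $w_t^*$ in the $V_t$-norm:
$$\mathbb E[\Delta_t\mid\mathcal G_j]\ge s_j^2\,\mathrm{tr}\big(H_{W_j}\Sigma_j^{Q_j}\big).$$
Averaging (E) over the labels proves the lemma. ∎

We use the following *staircase design* with parameters $h\in(0,1)$ and $k,J\in\mathbb N$. After a linear change of coordinates, $V_0=I$. Each coordinate $i$ in turn receives $J$ windows. A window that starts with $V_{ii}=v$ consists of $k$ copies of the $i$th basis vector, each multiplied by $\sqrt{vh/\{k(1-h)\}}$. It ends with $V_{ii}=v/(1-h)$, so
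$$H_W=\frac hk\mathbf 1\mathbf 1^\top .$$
The design has $dJk$ rows and growth $(1-h)^{-J}$. We pad it with zero rows to length $n$.

*Proof of Theorem 4.2.* Put $\eta=\varepsilon^{1/3}$. The claim is trivial unless $\eta<1/7$. Choose
$$J=\lceil\eta^{-1}\log\kappa\rceil,\qquad a=\frac{\log\kappa}{J}\in[\eta/2,\eta],\qquad h=1-e^{-a},\qquad k=\lceil1/\varepsilon\rceil .$$
The staircase design then has growth $\kappa$ and $O(m_0\varepsilon^{-1/3})$ rows.

Apply Lemma A.2 with $\Sigma_j=I_k+\eta\mathbf 1\mathbf 1^\top$. This is the covariance of $k$ independent standard normals plus a common $N(0,\eta)$ shift. Given $m$ coordinates, the shift has variance $1/(m+1/\eta)$. The sum of all coordinates therefore has conditional variance at least $(k-m)^2/(m+1/\eta)$.

This expression is convex in $m$. With $\bar m=\mathbb E|Q_j|$, Jensen's inequality and the lemma give
$$\frac{h(1-\bar m/k)^2}{\bar m+1/\eta}\le(1+\eta)^2\varepsilon .$$
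Either $\bar m>h/\varepsilon$, or $\bar m\le h/\varepsilon\le\eta k$. In both cases,
$$\bar m\ge\frac h\varepsilon\Big(\frac{1-\eta}{1+\eta}\Big)^2-\frac1\eta\ge(1-4\eta)\frac h\varepsilon-\frac1\eta .$$
Now $h\ge(1-\eta/2)a$, and $1/\eta=\eta^2/\varepsilon\le2\eta a/\varepsilon$. Thus $\bar m\ge(1-7\eta)a/\varepsilon$.

Summing over the $dJ$ windows shows that the cost, averaged over the labels, is at least $(1-7\eta)m_0$. Some label vector has at least this cost. ∎

### A.5 Proof of Theorem 4.3

Proposition 3.1 and Theorem 4.1 give $Q_\varepsilon(x)\le Q_\varepsilon^{\mathrm u}(x)\le m_\varepsilon(x)$. It remains to prove the lower bounds.

**Part (a).** On the zero label vector, $L_t^*=0$, so (E) forces $\widehat w_t=0$ almost surely. Let $q$ be the probability of auditing row $t$ on this input, and assume $\ell_t>0$.

Now change $y_t$ to $1$ and use the same random seed. The decision $R_t$ is unchanged. When $R_t=0$, the output at time $t$ is also unchanged and hence zero. By unbiasedness and the Cauchy–Schwarz inequality,
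$$\|w_t^*\|_{V_t}^2=\big\|\mathbb E[R_t\widehat w_t]\big\|_{V_t}^2\le q\,\mathbb E\|\widehat w_t\|_{V_t}^2\le q\big(\|w_t^*\|_{V_t}^2+\varepsilon L_t^*\big).$$
For this input, $\|w_t^*\|_{V_t}^2=\ell_t/(1+\ell_t)$ and $L_t^*=1/(1+\ell_t)$. Hence $q\ge\ell_t/(\ell_t+\varepsilon)$. Summing over $t$ proves (a).

**Part (b).** Set $a=16\varepsilon$. Let $N(W)$ be the number of indices $i$ with $\lambda_i(W)>a/2$.

*Step 1: a bound for any family of disjoint windows.* Since $1-e^{-8\varepsilon}\ge4\varepsilon$, the matrix $H_W$ has $N(W)$ orthonormal eigenvectors with eigenvalues at least $4\varepsilon$. Let $\Sigma$ be the orthogonal projection onto their span. Then $\Sigma^Q$ is the projection onto a subspace of that span, of dimension at least $N(W)-|Q|$.

Apply Lemma A.2 with $\eta=1$ to the windows with $N(W)>0$. It gives $4\varepsilon\{N(W)-\mathbb E|Q|\}\le2\varepsilon N(W)$ for each of them. Therefore
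$$Q_\varepsilon(x)\ge\frac12\sum_WN(W). \tag{8}$$

*Step 2: merging adjacent windows.* Define
$$\phi(W)=\sum_i\min\{\lambda_i(W),a\},\qquad \psi_b(W)=\sum_i\{\lambda_i(W)-b\}_+ .$$
By Cauchy interlacing, for $W=\{t'+1,\dots,t\}$,
$$\psi_b(W)=\max_{P}\Big\{\log\frac{\det(P^\top V_tP)}{\det(P^\top V_{t'}P)}-b\,\mathrm{rank}\,P\Big\}.$$
The maximum is over matrices $P$ with $d$ rows and linearly independent columns, and the empty matrix contributes zero.

For a fixed $P$, the logarithm is additive over adjacent windows. Hence, if $W$ is the union of adjacent windows $W'$ and $W''$,
$$\psi_a(W)\le\psi_{a/2}(W')+\psi_{a/2}(W'').$$
Moreover, $\psi_{a/2}\le\psi_a+\frac a2N$, and $\phi+\psi_a=\sum_i\lambda_i$ is additive over adjacent windows. It follows that
$$\phi(W')+\phi(W'')-\phi(W)\le\frac a2\{N(W')+N(W'')\}. \tag{9}$$

*Step 3: choosing the windows.* Give row $t$ the weight $\min\{\log(1+\ell_t),a\}$. By (6) and $\pi_t\le1$, the total weight is at least $\varepsilon m_\varepsilon(x)$.

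Scan the rows and close a block whenever its weight reaches $a$. Each closed block has weight below $2a$, and the remainder has weight below $a$. If there are $n_0$ closed blocks, then $m_\varepsilon(x)\le16(2n_0+1)$. Each closed block has $\sum_i\lambda_i\ge a$, and hence $\phi\ge a$.

Let $K=\lceil\log_2(2d)\rceil$. Keep the first $n_1$ blocks, where $n_1$ is the largest multiple of $2^K$ not exceeding $n_0$. Since $2^K<4d$,
$$m_\varepsilon(x)\le32n_1+128d .$$

For $0\le k\le K$, partition the kept blocks into windows of $2^k$ consecutive blocks. Let $\Phi_k$ and $N_k$ be the sums of $\phi$ and $N$ over these windows. Then $\Phi_0\ge an_1$. Since $\phi\le da$ always, $\Phi_K\le da\,n_1/2^K\le an_1/2$.

By (9), $\Phi_k-\Phi_{k+1}\le aN_k/2$. Summing gives $\sum_{k<K}N_k\ge n_1$, so some $N_k\ge n_1/K$. Inequality (8) now yields $n_1\le2KQ_\varepsilon(x)$, which proves (b). ∎

### A.6 Proof of Theorem 4.4

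Run $2j-1$ copies with $\theta/(1-\theta)=\varepsilon/144$. By Theorem 4.1, their total cost is at most $145(2j-1)m_0$. Let $\Delta_t^i$ be the excess loss of copy $i$, and define
$$Z_t^i=\frac{144\,\Delta_t^i}{\varepsilon L_t^*}.$$
If $L_t^*=0$, then $r_s=0$ for all $s\le t$, and induction gives $\Delta_t^i=0$. In that case we set $Z_t^i=0$. Call copy $i$ *bad* at time $t$ if $Z_t^i>16$.

Suppose that fewer than $j$ copies are bad. Then at least $j$ estimates lie within distance $\rho=\sqrt{\varepsilon L_t^*}/3$ of $w_t^*$. The selected ball therefore has radius at most $2\rho$. It contains $j$ estimates, at least one of which is not bad. The output is thus within $3\rho$ of $w_t^*$, so $\Delta_t\le\varepsilon L_t^*$.

**Part (a).** On an oblivious stream, the $Z_t^i$ are independent with means at most one. By Markov's inequality and a union bound, at least $j$ copies are bad with probability at most $\binom{2j-1}{j}16^{-j}\le4^{-j}$. Take $j=\lceil\log_2(1/\delta)\rceil$.

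**Part (b).** Put $\gamma=\varepsilon/16$. Starting from time zero, declare a new checkpoint whenever $\Gamma_t$ exceeds its value at the previous checkpoint by more than $\gamma$. There are at most $16m_0$ new checkpoints, and they depend only on the design.

Run the algorithm of part (a) with accuracy $\gamma$ and failure probability $\delta/(16m_0)$, and change the output only at checkpoints. The cost is $O(m_0\log(m_0/\delta))$. With probability at least $1-\delta$, every checkpoint $t'$ satisfies $\Delta_{t'}\le\gamma L_{t'}^*$.

Let $t$ lie after $t'$ and before the next checkpoint. Write $w$ for the current output and $W=\{t'+1,\dots,t\}$. Then $H_W\preceq\gamma I$, and
$$V_t(w_t^*-w)=V_{t'}(w_{t'}^*-w)+X_W^\top(y_W-X_Ww).$$
Take $V_t^{-1}$-norms, and use $V_t\succeq V_{t'}$ and $\|y_W-X_Ww\|^2\le L_t^*+\Delta_t$. This gives
$$\sqrt{\Delta_t}\le\sqrt{\Delta_{t'}}+\sqrt{\gamma(L_t^*+\Delta_t)}\le2\sqrt{\gamma L_t^*}+\sqrt{\gamma\Delta_t}.$$
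Since $\sqrt\gamma\le1/4$, we obtain $\Delta_t\le16\gamma L_t^*=\varepsilon L_t^*$.

**Part (c).** Let $\alpha_t=1-L_{t-1}^*/L_t^*\in[0,1]$, with $\alpha_t=0$ when $L_t^*=0$. This quantity is $\mathcal P_t$-measurable, and (4) gives
$$\mathbb E[Z_t^i\mid\mathcal P_t]\le(1-\alpha_t)Z_{t-1}^i+\alpha_t .$$
Let $M_{k,t}$ be the average of $\prod_{i\in S}Z_t^i$ over all sets $S$ of $k$ copies, with $M_{0,t}=1$. Given $\mathcal P_t$, the variables $Z_t^i$ are independent. Expanding the products therefore gives
$$\mathbb E[M_{k,t}\mid\mathcal P_t]\le\sum_{l\le k}\binom kl(1-\alpha_t)^l\alpha_t^{k-l}M_{l,t-1}.$$

Set $F_t=\sum_{k=0}^{2j-1}2^{-k}M_{k,t}$, so that $F_0=1$. Using $\sum_{k\ge l}\binom klq^{k-l}=(1-q)^{-l-1}$ with $q=\alpha_t/2$,
$$\mathbb E[F_t\mid\mathcal P_t]\le\sum_{l=0}^{2j-1}2^{-l}M_{l,t-1}\,\frac{(1-\alpha_t)^l}{(1-\alpha_t/2)^{l+1}} .$$
The fraction is at most $2$ for $l=0$. For $l\ge1$ it is at most $1$, because $1-\alpha_t\le(1-\alpha_t/2)^2$. Hence $\mathbb E[F_t\mid\mathcal P_t]\le F_{t-1}+1$, and $F_t+n-t$ is a nonnegative supermartingale for $t\le n$.

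If at least $j$ copies are bad at time $t$, then
$$F_t\ge2^{-j}16^j\Big/\binom{2j-1}{j}\ge2^j .$$
By Ville's maximal inequality, this happens at some $t\le n$ with probability at most $(n+1)2^{-j}$. Take $j=\lceil\log_2\{(n+1)/\delta\}\rceil$. ∎

### A.7 Proof of Theorem 4.5

Use the staircase design with
$$h=6\varepsilon,\qquad J=\Big\lfloor\frac{\log\kappa}{12\varepsilon}\Big\rfloor,\qquad N=dJ,\qquad k=8\lceil\log_6(N/\delta)\rceil .$$
Since $h\le1/2$, its growth is at most $e^{2hJ}\le\kappa$. It has $N$ windows, where $\max(1,m_0/24)\le N\le m_0$, and $O(m_0\log(m_0/\delta))$ rows.

Independently for each window $j=1,\dots,N$, draw a uniform sign. Then draw a uniform vector in $\{-1,1\}^k$ with exactly $3k/4$ entries equal to that sign. The labels of the window are this vector multiplied by $2^j$.

Let $t$ be the last time of window $j$, and let $m_j$ be the number of audits in that window. Define $\mathcal G_j$ as in Lemma A.2, and let $B_j=\{\Delta_t>\varepsilon L_t^*\}$.

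Given the earlier labels, $w_t^*$ depends only on the sign. Its two possible values are at squared $V_t$-distance $hk4^j$. Any output therefore has $\Delta_t\ge hk4^j/4=\frac32\varepsilon k4^j$ for at least one sign. For both signs, $L_t^*\le L_t(0)<\frac43k4^j$. Thus any output fails for at least one sign.

Suppose that $m_j\le k/8$. Under either sign, the probability of the observed values is a product of $m_j$ fractions. The denominators are the same for both signs, and the numerators lie in $[k/8,3k/4]$. The likelihood ratio thus lies in $[6^{-m_j},6^{m_j}]$, and each sign has posterior probability at least $6^{-m_j}/2$. Since $6^{-k/8}\le\delta/N$, for every value of $m_j$ we have
$$\mathbb P(B_j\mid\mathcal G_j)\ge\tfrac12\big(6^{-m_j}-\delta/N\big). \tag{10}$$

Under (P), inequality (10) gives $\mathbb E\,6^{-m_j}\le3\delta$. By Jensen's inequality and $\delta\le1/9$,
$$\mathbb Em_j\ge\log_6\frac1{3\delta}\ge\frac12\log_6\frac1\delta .$$
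Summing over the $N$ windows proves the first claim.

Under (U), let $A_j$ be the event that none of $B_1,\dots,B_{j-1}$ occurs. Then $A_j\in\mathcal G_j$ and $\mathbb P(A_j)\ge8/9$. The events $A_j\cap B_j$ are disjoint and have total probability at most $\delta$. Inequality (10) therefore gives
$$\sum_{j=1}^N\mathbb E\big[\mathbf 1_{A_j}6^{-m_j}\big]\le3\delta .$$
Let $S=\sum_j\mathbb P(A_j)\ge8N/9$. Apply Jensen's inequality to the probability measure that assigns mass $\mathbb P(A\cap A_j)/S$ to $\{j\}\times A$. This yields
$$\sum_{j=1}^N\mathbb Em_j\ge S\log_6\frac{S}{3\delta}\ge\frac{8N}{9}\log_6\frac{8N}{27\delta}.$$
Since $N\ge m_0/24$ and $N/\delta\ge9$, the right side is at least a universal constant times $m_0\log(m_0/\delta)$. In both cases, some fixed label vector has at least the average cost. ∎
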